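# Obtuse Exceptional Families and Lemke's Theorem for Shifted Complementarity Problems on Non-polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemke's theorem solves a copositive linear complementarity problem under a non-strict sign condition. It fails on every non-polyhedral cone in $R^n$. We introduce obtuse exceptional families and prove that the theorem is restored, on any finite product of closed pointed convex cones, by an arbitrarily small shift of the kind that occurs in Coulomb's friction law. The solution is bounded linearly by the data. The result extends to compact perturbations of the identity in Hilbert space, for cones whose duals have interior points. For maps $A^TG(Ax)+q$ in $R^n$ with $G$ continuous and coercive, the absence of obtuse families is equivalent to asymptotic feasibility. As an application, the discrete three-dimensional Coulomb friction problem is solvable under two non-strict sign conditions, with no Slater, rank or closedness assumption.

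**Key words:** Exceptional family of elements, Complementarity problem, Feasibility, Copositivity, Coulomb friction

## 1. Introduction

Many equilibrium models in optimization, economics and mechanics ask for a point $x$ of a closed convex cone $K$ such that $f(x)\in K^*$ and $\langle x,f(x)\rangle=0$. Dropping the last equation leaves the feasibility problem. A basic question is when feasibility is enough for solvability. It is not enough for nonlinear monotone maps, even on the orthant [14].

Exceptional families of elements [10] are the topological obstruction to solvability. Isac [9] and Huang, Gao and Huang [8] changed the underlying homotopy by a term depending on a parameter $\alpha$, in order to obtain families that obstruct feasibility instead. Their theorems give sufficient conditions for feasibility. These conditions are not necessary (Remark 3.3), and they do not lead from a feasible point to a solution.

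For affine maps, the following two results describe what is known about this last step.

THEOREM A (Lemke [12]; see [5, Section 3.8]). *Let $K\subset R^n$ be a polyhedral cone and let $W$ be copositive on $K$. Suppose that $\langle q,z\rangle\geqslant0$ for every solution $z$ of the complementarity problem for $x\mapsto Wx$. Then the problem for $x\mapsto Wx+q$ is solvable. In particular, feasibility implies solvability when $W$ is copositive-plus.*

THEOREM B (Gowda and Seidman [7]). *Let $K\subset R^n$ be a closed convex cone. If every feasible copositive-plus linear complementarity problem on $K$ is solvable, then $K$ is polyhedral.*

Theorem B suggests that a constraint qualification is unavoidable on curved cones, and the theory of frictional contact has developed accordingly. De Saxcé and Feng [6] wrote Coulomb's law as a complementarity problem on a product of circular cones, in which the relative velocity is shifted along the axis of each cone. This formulation is used in current simulation methods [17]. Existence with redundant contacts is known for polyhedral approximations of the cones [4]. For the circular cones, the theorems known to us [1, 2, 11, 16] need an additional regularity hypothesis. In [1, 2] it is a Slater condition.

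In this paper we show that the shift itself removes the need for such a hypothesis, whatever the shape of the cones. We always work with finitely many blocks. In infinite dimensions, the operators are compact perturbations of the identity. We prove the following.

* Theorem A holds on a product of cones if and only if every factor that is not shifted is polyhedral. Here the unshifted factors are finite-dimensional, and the shifts may be arbitrarily small (Theorem 3.3).
* The same existence theorem holds for all strictly dissipative laws, which need not be monotone or homogeneous. One bound serves all laws with a given dissipation constant and range (Theorem 3.4).
* For $f(x)=A^TG(Ax)+q$ in $R^n$ with $G$ continuous and coercive, a new kind of exceptional family exists exactly when the problem is not asymptotically feasible (Theorem 3.5).
* The discrete Coulomb problem is solvable under non-strict sign conditions. With a positive definite mass matrix and no offset in the contact velocities, it always has a solution, with forces bounded independently of the friction coefficients (Theorem 3.6).

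The homotopy is that of [8–10], and the use of copositivity at a limiting direction comes from the standard proof of Theorem A. The new step is Lemma 3.2, where a uniform angle takes the place of the finiteness of the set of faces.

## 2. Preliminaries

Throughout, $H=H_1\times\cdots\times H_m$ is a finite product of real Hilbert spaces, and $x_i$ is the $i$th *block* of $x\in H$. The dual cone of a set $S$ is $S^*=\{u:\langle u,x\rangle\geqslant0,\ \forall x\in S\}$. For a closed convex cone $K\subset H$ and $f:H\to H$, the problem $NCP(f,K)$ is to find $x$ with
$$x\in K,\quad f(x)\in K^*,\quad \langle x,f(x)\rangle=0.$$
The projection onto $K$ satisfies
$$y=P_K(p)\iff y\in K,\quad y-p\in K^*,\quad\langle y,y-p\rangle=0. \tag{2.1}$$

A map is *completely continuous* if it is continuous and sends bounded sets to relatively compact sets. We call $f$ a *completely continuous field* if $I-f$ is completely continuous. In finite dimensions every continuous map is such a field.

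A linear operator $W$ is *copositive* on $K$ if $\langle x,Wx\rangle\geqslant0$ for $x\in K$. It is *copositive-plus* if, in addition, $x\in K$ and $\langle x,Wx\rangle=0$ imply $(W+W^*)x=0$.

DEFINITION 2.1. $NCP(f,K)$ is *feasible* if $f(x)\in K^*$ for some $x\in K$. It is *asymptotically feasible* if $\inf_{x\in K}\operatorname{dist}(f(x),K^*)=0$.

LEMMA 2.1 (Leray–Schauder; see [13]). *Let $g:H\to H$ be completely continuous and let $r>0$. If $x\neq tg(x)$ whenever $\|x\|=r$ and $0<t<1$, then $g$ has a fixed point of norm at most $r$.*

LEMMA 2.2 (Mirkil [15]). *If a closed convex cone $K\subset R^n$ is not polyhedral, then $P(K)$ is not closed for some orthogonal projection $P$.*

DEFINITION 2.2 ([9, 10]). A family $\{x^r\}_{r>0}\subset K$ with $\|x^r\|\to\infty$ is an *exceptional family* for $f$ if there are $\eta_r>0$ such that $f(x^r)+\eta_rx^r$ belongs to $K^*$ and is orthogonal to $x^r$.

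Lemma 2.1, applied to $P_K(x-f(x))$, gives the known alternative: for a completely continuous field $f$, either $NCP(f,K)$ is solvable or $f$ has an exceptional family.

DEFINITION 2.3. Let $K=K_1\times\cdots\times K_m$ be a product of closed convex cones. A *shift* of $K_i$ is a map $u\mapsto u+s_i(u)e_i$ on $H_i$ with the following properties. The vector $e_i$ has norm one, the function $s_i:H_i\to[0,\infty)$ is positively homogeneous and $L$-Lipschitz, and for some $\delta\in(0,1]$,
$$\langle e_i,x\rangle\geqslant\delta\|x\|\quad(x\in K_i),\qquad s_i(u)\geqslant\delta\|u\|\quad(u\in\partial K_i^*). \tag{2.2}$$
We write $\Phi:H\to H$ for a map that acts by a shift on some blocks, called *shifted*, and as the identity on the others. We take $L$ and $\delta$ common to all shifted blocks. The *shifted problem* is $NCP(\Phi\circ f,K)$.

REMARK 2.1. If $K_i^*$ has interior points, we may take a unit vector $e_i\in\operatorname{int}K_i^*$ and $s_i(u)=\alpha\|u\|$, for any $\alpha>0$. This applies to every closed pointed convex cone in $R^n$. For the friction cone $\{\lambda:\|\lambda_{\rm T}\|\leqslant\mu\lambda_{\rm N}\}$ with $\mu>0$, the choice $e_i=(1,0,0)$, $s_i(u)=\mu\|u_{\rm T}\|$ gives Coulomb's law [6]. For $K_i=R_+\subset R$ the identity is itself a shift, because $\partial K_i^*=\{0\}$.

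DEFINITION 2.4. Let $0<\gamma<1$. A continuous map $\pi:H\to H$ is a *$\gamma$-dissipative law* if
$$\langle\pi_i(p),p_i-\pi_i(p)\rangle\geqslant\gamma\|\pi_i(p)\|\,\|p_i-\pi_i(p)\|\qquad(p\in H,\ 1\leqslant i\leqslant m). \tag{2.3}$$
It is *strictly dissipative* if this holds for some $\gamma\in(0,1)$. The problem defined by $\pi$ and $f$ is the equation
$$x=\pi(x-f(x)). \tag{2.4}$$

REMARK 2.2. For a product cone, $\pi=P_K$ satisfies (2.3) with $\gamma=0$, and (2.4) is then $NCP(f,K)$. In general, $\pi_i$ may depend on all blocks of $p$.

## 3. Main Results

We begin with the new notion of exceptional family.

DEFINITION 3.1. Let $0<\gamma<1$. A pair $(x,u)\in H\times H$ is *$\gamma$-obtuse* if
$$\langle x_i,u_i\rangle<-\gamma\|x_i\|\,\|u_i\|\quad\text{for every $i$ with }x_i\neq0. \tag{3.1}$$
A family $\{x^r\}_{r>0}\subset K$ with $\|x^r\|\to\infty$ is an *obtuse exceptional family* for $f$ if all pairs $(x^r,f(x^r))$ are $\gamma$-obtuse for one $\gamma\in(0,1)$.

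REMARK 3.1. On $R^n_+$ with one-dimensional blocks, every exceptional family is obtuse. On a general product cone, Definition 2.2 gives (3.1) only with $\gamma=0$.

LEMMA 3.1. *Let $x,u\in H$, $0<t<1$ and $\eta=1/t-1$.*

(a) *Let $\pi$ be $\gamma$-dissipative, and suppose that $x=t\pi(p)$, where $p=x-u$. Then $(x,u)$ is $\gamma$-obtuse and $u+\eta x=\pi(p)-p$.*

(b) *Let all blocks be shifted, and suppose that $x=tP_K(x-\Phi(u))$. Then $(x,u)$ is $\gamma$-obtuse with $\gamma=\delta^2/(3+L)$, and $\Phi(u)+\eta x\in K^*$.*

*In both cases,*
$$\eta\|x\|^2\leqslant-\langle x,u\rangle. \tag{3.2}$$

*Proof.* (a) Since $\pi(p)=x+\eta x$, we have $\pi(p)-p=u+\eta x$. Summing (2.3) over the blocks gives $\langle x,u+\eta x\rangle\leqslant0$, which is (3.2). If $x_i\neq0$, then (2.3) and $\gamma<1$ give
$$-\frac{\langle x_i,u_i\rangle}{\|x_i\|}\geqslant\gamma\|u_i+\eta x_i\|+\eta\|x_i\|>\gamma\|u_i\|.$$

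(b) By (2.1), $x\in K$, and $\hat u=\Phi(u)+\eta x$ belongs to $K^*$ and is orthogonal to $x$. Since $K$ is a product, $\hat u_i\in K_i^*$ and $\langle x_i,\hat u_i\rangle=0$ for each $i$. Thus
$$-\langle x_i,u_i\rangle=s_i(u_i)\langle e_i,x_i\rangle+\eta\|x_i\|^2, \tag{3.3}$$
and (3.2) follows by summation.

Suppose that $x_i\neq0$, and put $a=s_i(u_i)+\eta\|x_i\|>0$. Then $\|\hat u_i-u_i\|\leqslant a$. Moreover $\hat u_i\in\partial K_i^*$, because $\hat u_i$ is orthogonal to a nonzero element of $K_i$. By (2.2),
$$\delta\|\hat u_i\|\leqslant s_i(\hat u_i)\leqslant s_i(u_i)+La\leqslant(1+L)a.$$
Hence $\|u_i\|\leqslant(2+L)a/\delta$. It now follows from (2.2) and (3.3) that
$$-\langle x_i,u_i\rangle\geqslant\delta a\|x_i\|>\gamma\|x_i\|\,\|u_i\|.\qquad\square$$

THEOREM 3.1. *Let $K\subset H$ be a closed convex cone, and let $f$ be a completely continuous field with no obtuse exceptional family in $K$. Then (2.4) is solvable for every strictly dissipative law with values in $K$. If $K$ is a product and all blocks are shifted, then $NCP(\Phi\circ f,K)$ is solvable.*

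*Proof.* The solutions are the fixed points of
$$g(x)=\pi(x-f(x))\quad\text{and}\quad g(x)=P_K\big(x-\Phi(f(x))\big), \tag{3.4}$$
respectively. Both maps are completely continuous. For the second, note that $\Phi\circ f-f$ is continuous, is bounded on bounded sets, and has finite-dimensional range.

If $g$ has no fixed point, Lemma 2.1 gives, for each $r>0$, a point $x^r=t_rg(x^r)\in K$ with $\|x^r\|=r$ and $0<t_r<1$. By Lemma 3.1, these points form an obtuse exceptional family. □

The next lemma shows that, for obtuse pairs, a limiting direction gives an exact sign at a finite stage.

LEMMA 3.2. *Let $(x^k,u^k)$ be a sequence of $\gamma$-obtuse pairs with $x^k\neq0$.*

(a) *If $x^k/\|x^k\|\to z$ in norm, then $\langle z,u^k\rangle<0$ for all large $k$.*

(b) *If $u^k\to y$ in norm, then $\langle y,x^k\rangle\leqslant0$ for all large $k$.*

*Proof.* (a) Let $z_i\neq0$. For large $k$ we have $x_i^k\neq0$, and the unit vectors $z_i/\|z_i\|$ and $x_i^k/\|x_i^k\|$ are at distance at most $\gamma$. By (3.1),
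$$\Big\langle\frac{z_i}{\|z_i\|},u_i^k\Big\rangle\leqslant\Big\langle\frac{x_i^k}{\|x_i^k\|},u_i^k\Big\rangle+\gamma\|u_i^k\|<0.$$
There are finitely many blocks, and $z\neq0$. Summation gives the claim.

(b) Let $y_i\neq0$. In the same way, for large $k$,
$$\Big\langle\frac{y_i}{\|y_i\|},x_i^k\Big\rangle\leqslant\Big\langle\frac{u_i^k}{\|u_i^k\|},x_i^k\Big\rangle+\gamma\|x_i^k\|\leqslant0.$$
Summation again gives the claim. □

THEOREM 3.2. *Let $K\subset H$ be a closed convex cone, and let $W=I-T$ be copositive on $K$, where $T$ is linear and compact. Let $\nu:H\to[0,\infty)$ be continuous and positively homogeneous, and put*
$$S=\{z\in K:\ \nu(Wz)=0,\ \ \|z_i\|\,\|(Wz)_i\|=0\text{ for all }i\}. \tag{3.5}$$
*For each $\gamma\in(0,1)$ there is $C_0>0$ such that*
$$\|x\|\leqslant C_0\big(\|q\|+\nu(Wx+q)\big)$$
*whenever $q\in S^*$, $x\in K$ and $(x,Wx+q)$ is $\gamma$-obtuse.*

*Proof.* Suppose not. By homogeneity, there are $q^k\in S^*$ and $x^k\in K$ such that, with $u^k=Wx^k+q^k$, the pairs $(x^k,u^k)$ are $\gamma$-obtuse and
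$$\|x^k\|=1,\quad q^k\to0,\quad\nu(u^k)\to0.$$
We may assume that $x^k$ converges weakly to some $z\in K$. Then $Tx^k\to Tz$ in norm. By (3.1),
$$1-\langle x^k,Tx^k\rangle+\langle x^k,q^k\rangle=\langle x^k,u^k\rangle\leqslant0.$$
Passing to the limit and using copositivity, we obtain $1\leqslant\langle z,Tz\rangle\leqslant\|z\|^2$. Hence $\|z\|=1$ and $x^k\to z$ in norm. It follows that $u^k\to y:=Wz$ and $\nu(y)=0$.

Taking limits in (3.1), we find
$$0\leqslant\langle z,Wz\rangle=\sum_i\langle z_i,y_i\rangle\leqslant-\gamma\sum_i\|z_i\|\,\|y_i\|.$$
Therefore $z\in S$ and $\langle z,Wz\rangle=0$.

For $x\in K$ and $\tau>0$ we have $\langle z+\tau x,W(z+\tau x)\rangle\geqslant0$. Dividing by $\tau$ and letting $\tau\to0$ gives $\langle z,Wx\rangle+\langle y,x\rangle\geqslant0$. Taking $x=x^k$, we obtain
$$\langle z,u^k\rangle+\langle y,x^k\rangle\geqslant\langle z,q^k\rangle\geqslant0\quad\text{for every }k.$$
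By Lemma 3.2 the left side is negative for large $k$, a contradiction. □

We can now determine exactly when Lemke's theorem holds for a shifted problem.

THEOREM 3.3. *Let $K=K_1\times\cdots\times K_m$ and $\Phi$ be as in Definition 2.3, and let the unshifted blocks be finite-dimensional. The following are equivalent.*

(i) *The cone $K_i$ is polyhedral for every unshifted block.*

(ii) *Let $W=I-T$ be any operator copositive on $K$, with $T$ linear and compact. Let $q$ satisfy*
$$\langle q,z\rangle\geqslant0\quad\text{for every solution $z$ of }NCP(\Phi\circ W,K). \tag{3.6}$$
*Then $NCP(\Phi\circ f,K)$ is solvable for $f(x)=Wx+q$.*

*In that case there is a solution with $\|x\|\leqslant C\|q\|$, where $C$ does not depend on $q$.*

*Proof.* (i)⇒(ii). Assume first that all blocks are shifted. Apply Theorem 3.2 with $\gamma=\delta^2/(3+L)$ and $\nu(u)=\operatorname{dist}(\Phi(u),K^*)$. If $z\in S$, then $\Phi(Wz)\in K^*$, and in each block either $z$ or $\Phi(Wz)$ vanishes. Thus $z$ solves $NCP(\Phi\circ W,K)$, and (3.6) gives $q\in S^*$.

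Let $g$ be the second map in (3.4). Suppose that $x=tg(x)$ with $0<t<1$, and put $u=f(x)$. Then $x\in K$. By (3.2) and copositivity, $\eta\|x\|^2\leqslant-\langle x,q\rangle$, so
$$\eta\|x\|\leqslant\|q\|. \tag{3.7}$$
By Lemma 3.1(b), the pair $(x,u)$ is $\gamma$-obtuse and $\nu(u)\leqslant\eta\|x\|$. Hence $\|x\|\leqslant2C_0\|q\|$. If $q\neq0$, Lemma 2.1 gives a solution of norm at most $3C_0\|q\|$. If $q=0$, then $x=0$ is a solution.

In the general case, write $K_i=E_i(R_+^{n_i})$ with a matrix $E_i$ on each unshifted block. Put $E_i=I$ on the shifted blocks, and let $E=\operatorname{diag}(E_i)$. Then $K=E(K')$, where $K'$ is the product of the shifted cones and finitely many copies of $R_+$. We regard each copy as a block.

Let $\Phi'$ act as $\Phi$ on the shifted blocks and as the identity on the new ones. By Remark 2.1, all blocks of $K'$ are shifted. The operator $W'=E^*WE$ is copositive on $K'$, and $I-W'$ is compact. Moreover,
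$$\Phi'(W'\xi+E^*q)=E^*\Phi(WE\xi+q).$$
Thus $\xi\in K'$ solves the shifted problem with data $(W',E^*q)$ if and only if $E\xi$ solves the one with data $(W,q)$. The case $q=0$ of this equivalence shows that (3.6) carries over to the new data. The first part of the proof now applies.

(ii)⇒(i). This direction rests on the same phenomenon as Theorem B. First observe that every solution $z$ of $NCP(\Phi\circ W,K)$ satisfies $\langle z,Wz\rangle\leqslant\langle z,\Phi(Wz)\rangle=0$. For copositive $W$, this gives
$$\langle z,Wz\rangle=0. \tag{3.8}$$

Suppose that an unshifted cone $K_j$ is not polyhedral. By Lemma 2.2, there are an orthogonal projection $P$ of $H_j$ and a point $b\in\overline{P(K_j)}\setminus P(K_j)$. Let $W$ act as $P$ on $H_j$ and as the identity on the other blocks. Put $q_j=-b$ and $q_i=0$ for $i\neq j$.

By (3.8), every solution of the homogeneous problem has $Pz_j=0$, so (3.6) holds. If $x$ solved the shifted problem, then $x_j$ would satisfy the optimality conditions for minimizing the convex function $\|Px_j-b\|^2$ over $K_j$. The infimum of this function is zero and is not attained. Hence (ii) fails. □

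COROLLARY 3.1. *Assume condition* (i) *of Theorem 3.3. Let $f(x)=Wx+q$, where $W$ is copositive-plus on $K$ and $I-W$ is compact. The shifted problem is solvable in each of the following cases.*

(a) *$W$ is self-adjoint and $NCP(f,K)$ is asymptotically feasible.*

(b) *$NCP(f,K)$ has a feasible point $x^0$ such that every shifted $K_i$ contains the ball of radius $\rho>0$ about $x^0_i$, and $L\leqslant\rho/(\rho+\|x^0\|)$.*

*Proof.* Let $z$ solve $NCP(\Phi\circ W,K)$, and put $y=Wz$. By (3.8), $W^*z=-y$. Hence
$$\langle q,z\rangle=\langle z,f(x)\rangle+\langle y,x\rangle\quad\text{for all }x.$$
In case (a) we have $y=0$, so $\langle q,z\rangle\geqslant-\|z\|\operatorname{dist}(f(x),K^*)$ for all $x$. This gives (3.6).

In case (b), take $x=x^0$. On the unshifted blocks, $y_i\in K_i^*$, so $\langle x_i^0,y_i\rangle\geqslant0$. On the shifted blocks, $\hat y_i=\Phi(y)_i\in K_i^*$ satisfies $\langle x_i^0,\hat y_i\rangle\geqslant\rho\|\hat y_i\|$ and $\|\hat y_i-y_i\|\leqslant L\|y_i\|$. Therefore
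$$\langle x_i^0,y_i\rangle\geqslant\big(\rho(1-L)-L\|x^0\|\big)\|y_i\|\geqslant0,$$
and (3.6) holds again. □

EXAMPLE 3.1. Take a single block with the self-dual cone
$$K=\{(a,b,c):a\geqslant0,\ c\geqslant0,\ 2ac\geqslant b^2\},$$
and let $f(a,b,c)=(0,b-1,c)$. The point $(1,1,1)$ is feasible. A solution of $NCP(f,K)$ would need $b=1$ and $c=0$, so there is none.

By Corollary 3.1(a), the problem shifted by $\Phi(u)=u+\alpha\|u\|(1,0,1)$ is solvable for every $\alpha>0$. For $\alpha=\theta^2/\sqrt{4+\theta^4}$ with $0<\theta\leqslant\sqrt2$, a solution is
$$x=\Big(\frac1\theta-\frac\theta2\Big)\Big(1,\theta,\frac{\theta^2}2\Big),\qquad\Phi(f(x))=\frac\theta2\Big(\frac{\theta^2}2,-\theta,1\Big).$$
It escapes to infinity as the shift tends to zero.

We turn to general laws. Here $K$ need not be a product.

THEOREM 3.4. *Let $K$ and $W$ be as in Theorem 3.2. Let $Y\subset H$ be a closed cone, not necessarily convex, and define $S$ by (3.5) with $\nu=\operatorname{dist}(\cdot,Y)$. For each $\gamma\in(0,1)$ there is a constant $C$ with the following property. If $q\in S^*$, and $\pi$ is any $\gamma$-dissipative law such that*
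$$\pi(p)\in K,\qquad\pi(p)-p\in Y\qquad(p\in H),$$
*then $x=\pi(x-Wx-q)$ has a solution with $\|x\|\leqslant C\|q\|$.*

*Proof.* Suppose that $x=t\pi(x-u)$, where $u=Wx+q$ and $0<t<1$. Then $x\in K$, and (3.7) follows as before from (3.2) and copositivity. By Lemma 3.1(a), the pair $(x,u)$ is $\gamma$-obtuse and $\nu(u)\leqslant\eta\|x\|\leqslant\|q\|$. Theorem 3.2 gives $\|x\|\leqslant2C_0\|q\|$, and $C_0$ does not depend on $\pi$.

For $q\neq0$, apply Lemma 2.1 with $r=3C_0\|q\|$. For $q=0$, the point $x=0$ is a solution, because (2.3) forces $\pi(0)=0$. □

REMARK 3.2. Suppose that the blocks are one-dimensional, $W$ is symmetric positive semidefinite, and $q$ lies in the range of $W$. Then Theorem 3.2 amounts to the known boundedness of weighted least-squares solutions, uniformly in the weights [18, 19].

The next theorem shows that obtuse families detect asymptotic feasibility exactly for a class of maps that need not be affine or monotone. The class contains all affine maps with a symmetric positive semidefinite matrix.

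THEOREM 3.5. *Let $H=R^n$, and let $K=K_1\times\cdots\times K_m$ be a product of closed convex cones. Let*
$$f(x)=A^TG(Ax)+q,$$
*where $A$ is a $d\times n$ matrix, $G:R^d\to R^d$ is continuous, and $\langle G(y),y\rangle/\|y\|\to\infty$ as $\|y\|\to\infty$. The following are equivalent.*

(i) *$NCP(f,K)$ is asymptotically feasible.*

(ii) *$\langle q,z\rangle\geqslant0$ for all $z\in K\cap\ker A$.*

(iii) *$f$ has no obtuse exceptional family in $K$.*

*These conditions imply the following one, and are equivalent to it when $G$ is linear.*

(iv) *Equation (2.4) is solvable for every strictly dissipative law with values in $K$.*

*Proof.* We use two facts. First,
$$\langle z,f(x)\rangle=\langle z,q\rangle\qquad(z\in\ker A,\ x\in R^n). \tag{3.9}$$
Second, for each $a>0$ there is $c_a$ such that $\langle G(y),y\rangle\geqslant a\|y\|-c_a$ for all $y$. Thus $\langle x,f(x)\rangle\leqslant0$ implies $a\|Ax\|\leqslant c_a+\|q\|\,\|x\|$. Since $a$ is arbitrary, for $x^k\in K$ we have
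$$\|x^k\|\to\infty,\quad\langle x^k,f(x^k)\rangle\leqslant0,\quad\frac{x^k}{\|x^k\|}\to z\quad\Longrightarrow\quad z\in K\cap\ker A. \tag{3.10}$$

(i)⇒(ii). By (3.9), $\langle q,z\rangle\geqslant-\|z\|\operatorname{dist}(f(x),K^*)$ for $z\in K\cap\ker A$ and all $x$.

(ii)⇒(i). If $NCP(f,K)$ is solvable, there is nothing to prove. Otherwise, choose a sequence $x^k$ from an exceptional family, with multipliers $\eta_k$, such that $x^k/\|x^k\|\to z$. By (3.10), $z\in K\cap\ker A$. Hence
$$\operatorname{dist}(f(x^k),K^*)\leqslant\eta_k\|x^k\|=-\frac{\langle x^k,f(x^k)\rangle}{\|x^k\|}\leqslant\frac{c_1-\langle q,x^k\rangle}{\|x^k\|}\to-\langle q,z\rangle\leqslant0.$$

(ii)⇒(iii). Suppose that an obtuse family exists, and choose from it a sequence with $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to z$. By (3.10), (3.9) and (ii), $\langle z,f(x^k)\rangle\geqslant0$ for all $k$. This contradicts Lemma 3.2(a).

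(iii)⇒(iv). This is Theorem 3.1.

For the remaining implications, assume that (ii) fails. Among all $z\in K\cap\ker A$ with $\langle q,z\rangle<0$, choose one for which $U=\{i:z_i\neq0\}$ has the fewest elements. Define $Z:R^U\to R^n$ by $(Z\xi)_i=\xi_iz_i$ for $i\in U$ and $(Z\xi)_i=0$ otherwise. Let $\mathbf 1=(1,\dots,1)\in R^U$, $V=\mathbf 1^\perp$ and $B=AZ$. Then $B\mathbf 1=0$.

We claim that $B$ is injective on $V$. A nonzero $\xi\in V\cap\ker B$ would have entries of both signs. Hence $\mathbf 1$ would be a convex combination of two points $\mathbf 1+\tau\xi$ on the boundary of $R^U_+$. Their images under $Z$ lie in $K\cap\ker A$, and one of them has negative inner product with $q$. This contradicts the choice of $z$.

Put
$$h(\xi)=Z^Tf(Z\xi)=B^TG(B\xi)+Z^Tq,\qquad\varepsilon=-\langle q,z\rangle/|U|>0.$$
Then $h_i(\xi)=\langle z_i,f_i(Z\xi)\rangle$ and $\sum_ih_i(\xi)=-\varepsilon|U|$. The map $\xi\mapsto B^TG(B\xi)$ sends $V$ into $V$ and is continuous and coercive there. By the usual consequence of Brouwer's theorem, it maps $V$ onto $V$. Since $-\varepsilon\mathbf 1-Z^Tq\in V$, there is $\xi^0$ with $h(\xi^0)=-\varepsilon\mathbf 1$. After adding a multiple of $\mathbf 1$, we may assume that all entries of $\xi^0$ are positive.

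The points $x^r=Z(\xi^0+r\mathbf 1)$ lie in $K$, and $u=f(x^r)$ does not depend on $r$. Each nonzero block of $x^r$ is a positive multiple of $z_i$, and $\langle z_i,u_i\rangle=-\varepsilon$ for $i\in U$. Thus $\{x^r\}$ is an obtuse exceptional family, and (iii) fails.

Finally, let $G$ be linear. Then $B^TGB$ is invertible on $V$, so $f(Z\xi)$ is an affine function of $h(\xi)$. Since $\|h(\xi)\|_1\geqslant\varepsilon|U|$, there is a constant $c$ with
$$\|f(Z\xi)\|\leqslant c\|h(\xi)\|_1\qquad(\xi\in R^U). \tag{3.11}$$
Fix $\theta>0$ with $2\theta c\|z\|<1$. For $i\in U$, let $a_i=z_i/\|z_i\|$, let $p_i^\perp$ be the component of $p_i$ orthogonal to $a_i$, and set
$$\pi_i(p)=\big(\langle a_i,p_i\rangle-\theta\|p_i^\perp\|\big)^+a_i.$$
Set $\pi_i=0$ for $i\notin U$. When $\pi_i(p)\neq0$, we have $p_i-\pi_i(p)=\theta\|p_i^\perp\|a_i+p_i^\perp$. So $\pi$ has values in $K$ and is $\gamma$-dissipative with $\gamma=\theta/\sqrt{1+\theta^2}$.

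Suppose that $x$ solves (2.4), and put $u=f(x)$. Then $x=Z\xi$ for some $\xi$, and $(x_i-u_i)^\perp=-u_i^\perp$. The definition of $\pi_i$ gives $\langle a_i,u_i\rangle\geqslant-\theta\|u_i\|$ for $i\in U$. Thus the negative entries of $h(\xi)$ have total absolute value at most $\theta\|z\|\,\|u\|$. The sum of all entries is negative, so by (3.11),
$$\|h(\xi)\|_1\leqslant2\theta\|z\|\,\|u\|\leqslant2\theta c\|z\|\,\|h(\xi)\|_1.$$
This is impossible, since $h(\xi)\neq0$. Hence (iv) fails. □

REMARK 3.3. For the maps of Theorem 3.5, a feasible but unsolvable problem has an exceptional family but no obtuse one. A statement of this type is made in [8, Theorem 3.2] for all continuous maps and the $\alpha$-exceptional families defined there. It does not hold in that generality. On $R^2_+$, the problem for $f(x)=(x_2-x_1-1,x_2)$ is feasible at $(0,1)$ and is unsolvable. Yet $x^r=(r,0)$ satisfies $f(x^r)+(1+1/r)x^r=0$, so it is an $\alpha$-exceptional family for every $\alpha\geqslant0$.

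We finally consider a mechanical system with $n$ degrees of freedom and $\ell$ contacts. Let $M$ be an $n\times n$ mass or stiffness matrix, $J$ a $3\ell\times n$ matrix, $b\in R^n$ a load, and $w\in R^{3\ell}$ an offset. Vectors in $R^{3\ell}$ have normal components $u_{j\rm N}\in R$ and tangential components $u_{j\rm T}\in R^2$. Let $\mu_j\geqslant0$, and let $D_j\subset R^2$ be compact and convex with $0\in\operatorname{int}D_j$. For isotropic friction, $D_j$ is the unit disc.

The discrete Coulomb problem is to find $v\in R^n$ and $\lambda\in R^{3\ell}$ such that, for $j=1,\dots,\ell$,
$$\begin{gathered}Mv=J^T\lambda+b,\qquad u=Jv+w,\\ \lambda_{j\rm N}\geqslant0,\quad u_{j\rm N}\geqslant0,\quad\lambda_{j\rm N}u_{j\rm N}=0,\\ \lambda_{j\rm T}\text{ minimizes }\langle\cdot,u_{j\rm T}\rangle\text{ over }\mu_j\lambda_{j\rm N}D_j.\end{gathered} \tag{3.12}$$
Its friction cone is $K_\mu=\{\lambda:\lambda_{j\rm N}\geqslant0,\ \lambda_{j\rm T}\in\mu_j\lambda_{j\rm N}D_j\text{ for all }j\}$.

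THEOREM 3.6. *Suppose that $\langle v,Mv\rangle\geqslant0$ for all $v$, with equality only if $Mv=0$. Let $J$ be arbitrary, and assume that*

(a) *$\langle w,\lambda\rangle\geqslant0$ whenever $\lambda\in K_\mu$ and $J^T\lambda=0$;*

(b) *$\langle b,v\rangle\leqslant0$ whenever $Mv=0$ and $(Jv)_{j\rm N}\geqslant0$ for all $j$.*

*Then (3.12) has a solution with $\|v\|+\|\lambda\|\leqslant C(\|b\|+\|w\|)$, where $C$ does not depend on $b$ or $w$.*

*If, for some $v^0$, the vector $Jv^0+w$ has nonnegative normal components and zero tangential components, then* (a) *holds for all $\mu$, and $C$ can be chosen to depend only on $M$, $J$ and the sets $D_j$.*

*Proof.* Write $x=(v,\lambda)$, and take as blocks $v$, each $\lambda_{j\rm N}$, and each $\lambda_{j\rm T}$. Put
$$Wx=(Mv-J^T\lambda,\,Jv),\qquad q=(-b,w).$$
Then $\langle x,Wx\rangle=\langle v,Mv\rangle\geqslant0$. Following Alart and Curnier [3], let $\pi$ be the identity on the first block, and set
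$$\pi_{j\rm N}(p)=p_{j\rm N}^+,\qquad\pi_{j\rm T}(p)=P_{\sigma_jD_j}(p_{j\rm T}),\qquad\sigma_j=\mu_jp_{j\rm N}^+.$$
Then (3.12) is equivalent to $x=\pi(x-Wx-q)$.

Choose $\gamma\in(0,1)$ and $R_j>0$ so that $D_j$ lies between the discs of radii $\gamma R_j$ and $R_j$ about the origin. The vector $y=\pi_{j\rm T}(p)$ has norm at most $\sigma_jR_j$, and it equals $\sigma_jP_{D_j}(p_{j\rm T}/\sigma_j)$ when $\sigma_j>0$. So $\pi$ is continuous. Furthermore,
$$\langle y,p_{j\rm T}-y\rangle=\max_{y'\in\sigma_jD_j}\langle y',p_{j\rm T}-y\rangle\geqslant\gamma\sigma_jR_j\|p_{j\rm T}-y\|\geqslant\gamma\|y\|\,\|p_{j\rm T}-y\|.$$
On the other blocks, both sides of (2.3) vanish. Hence $\pi$ is $\gamma$-dissipative, and $\gamma$ does not depend on $\mu$.

We apply Theorem 3.4 with
$$K=R^n\times K_\mu,\qquad Y=\{0\}\times\{u:u_{j\rm N}\geqslant0\text{ for all }j\}.$$
Clearly $\pi(p)\in K$ and $\pi(p)-p\in Y$. Let $z=(v,\lambda)\in S$. Then $Mv=J^T\lambda$, $(Jv)_{j\rm N}\geqslant0$ for all $j$, and $\langle v,Mv\rangle=\langle z,Wz\rangle=0$. Therefore $Mv=0$ and $J^T\lambda=0$. By (a) and (b),
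$$\langle q,z\rangle=\langle w,\lambda\rangle-\langle b,v\rangle\geqslant0.$$
Thus $q\in S^*$, and the first assertion follows.

For the second assertion, replace $K_\mu$ by the larger cone $\{\lambda:\lambda_{j\rm N}\geqslant0\text{ for all }j\}$. If $\lambda$ lies in this cone and $J^T\lambda=0$, then $\langle w,\lambda\rangle=\langle Jv^0+w,\lambda\rangle\geqslant0$. So again $q\in S^*$. None of $W$, $K$, $Y$ and $\gamma$ now depends on $\mu$, and hence neither does the constant of Theorem 3.4. □

REMARK 3.4. If $M$ is positive definite, condition (b) is automatic. Condition (a) holds whenever $Jv+w\in K_\mu^*$ for some $v$, and even when only $\inf_v\operatorname{dist}(Jv+w,K_\mu^*)=0$. The Slater condition $Jv+w\in\operatorname{int}K_\mu^*$ of [1, 2] can therefore be replaced by this asymptotic feasibility condition. In particular, for positive definite $M$ and $w=0$, problem (3.12) is solvable for every contact geometry, every load and all friction coefficients.
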